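# A Sharp Limit on the Gain from Pairwise Hyponormality in Optimization over the Complex Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Josz proposed to strengthen the complex moment hierarchy by imposing hyponormality on each pair of shift operators. We determine how much this gains, at first order in $1/d$, when a polynomial is minimized over the unit sphere of $\mathbb C^n$ and the relaxation order $d$ grows. For $n\geqslant3$ and every objective, the pairwise constraints multiply the coefficient of $1/d$ in the relaxation gap by at most $(n-3)/(n-1)$. A convex quadratic attains this factor. For $n\geqslant 4$, there is a nonempty open set of objectives on which no order is exact. Other choices of small blocks do little better: halving the coefficient for all objectives with $3\times3$ block constraints requires at least $2^{n-3}/(n-2)$ of them. These results come from upper and lower bounds in terms of the Hessians at the minimizers, valid for any finite family of hyponormality constraints. The two bounds coincide when the minimizers avoid certain linear subspaces. No nondegeneracy is needed.

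## 1. Introduction

Let $n\geqslant 2$ and let $f$ be a real-valued polynomial in $z\in\mathbb C^n$ and $\bar z$. We study the problem

$$f_{\min}:=\min_{z\in\mathbb S} f(z),\qquad \mathbb S:=\{z\in\mathbb C^n:\|z\|=1\}.\tag{1.1}$$

The complex moment relaxation of order $d$ [10] has unknowns $(y_{\alpha,\beta})_{|\alpha|,|\beta|\leqslant d}$. They define a linear functional by $L(\bar z^\alpha z^\beta):=y_{\alpha,\beta}$, and matrices $M_t(gy):=(L(g\bar z^\alpha z^\beta))_{|\alpha|,|\beta|\leqslant t}$. The relaxation is

$$\min_y\ L(f)\quad\text{s.t.}\quad y_{0,0}=1,\quad M_d(y)\succcurlyeq0,\quad M_{d-1}\big((1-\|z\|^2)y\big)=0.\tag{1.2}$$

Its value tends to $f_{\min}$ by a theorem of D'Angelo and Putinar [4].

The algorithm of Josz [9] extracts minimizers from $y$ when the associated shift operators are jointly hyponormal in the sense of Athavale [1]. In finite dimension this property can be tested on two operators at a time. Accordingly, Josz adds to (1.2) the constraints

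$$\begin{pmatrix}M_{d-1}(y)&M_{d-1}(\bar z_iy)&M_{d-1}(\bar z_jy)\\ M_{d-1}(z_iy)&M_{d-1}(|z_i|^2y)&M_{d-1}(z_i\bar z_jy)\\ M_{d-1}(z_jy)&M_{d-1}(z_j\bar z_iy)&M_{d-1}(|z_j|^2y)\end{pmatrix}\succcurlyeq0,\qquad i<j,\tag{1.3}$$

written here as in [9, Theorem 4.1]. In a problem with two variables, they lower the order of exactness from three to two [9, Example 6.4]. Our question is how much they achieve with more variables.

The closest earlier work is that of Wang [14], who studies two variants. The first has one $2\times2$ block constraint per variable. The second has a single constraint involving all the variables. Wang proves that the second converges finitely on the sphere when the minimizers are finite in number and nondegenerate, in analogy with Nie's theorem [13] for the real hierarchy. The constraints (1.3) lie between these two variants. We know of no published asymptotic lower bound for (1.3) or for the first variant.

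More is known without hyponormality. When $f(e^{i\theta}z)=f(z)$, problem (1.2) computes the ground state energy of $d$ bosons. The quantum de Finetti theorem [3] then bounds the gap by $O(1/d)$, and Bogoliubov theory [11] gives the coefficient of $1/d$ in the nondegenerate case. Degenerate minima of such spectral problems are the subject of Melin's inequality [12] and its version for Toeplitz operators [5]. Theorem 4.1 below is modeled on these results, although with (1.3) the relaxation is no longer an eigenvalue problem. For comparison, the gap of the real hierarchy on the sphere is $O(1/d^2)$ by [7], a bound recently improved to $O(1/d^4)$ in [2].

Section 2 lists the results. Section 3 introduces general families of hyponormality constraints, and Section 4 finds the leading term of their gap. Section 5 deduces the limits of small blocks, and Section 6 gives examples that attain them. Section 7 concludes. Two lemmas are proved in the Appendix.

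## 2. Contributions

All the results concern problem (1.1), with $f$ and $n$ fixed and $d\to\infty$.

1. For any finite family of hyponormality constraints, we bound the coefficient of $1/d$ in the gap from above and below (Theorem 4.1). For (1.3), the bounds agree if every minimizer has at least three nonzero coordinates. They do not change if hyponormality is replaced by $k$-hyponormality for a fixed $k$.
2. For $0\leqslant s\leqslant n-1$, imposing hyponormality on all sets of $s$ variables multiplies the coefficient by at most $1-s/(n-1)$ (Theorem 5.1). This factor is attained (Examples 6.1 and 6.2).
3. With blocks of bounded size, a reduction by a constant factor for all objectives requires exponentially many blocks in $n$ (Theorem 5.2).
4. Finite convergence fails on a nonempty open set of objectives for Josz's hierarchy when $n\geqslant4$, and for Wang's first hierarchy when $n\geqslant3$ (Theorem 5.2). By Proposition 5.3 and Wang's theorem, both thresholds are optimal.

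## 3. Hyponormality by blocks

A *form* is a complex-linear function $b(z)=\sum b_iz_i$, with norm $\|b\|^2=\sum|b_i|^2$. We write $w^*$ for the form $z\mapsto\sum\bar w_iz_i$. A *block* is a linear space $V$ of forms, and a *pattern* $\mathcal B$ is a nonempty finite set of blocks.

Fix an integer $k\geqslant1$. If $\ell_1,\dots,\ell_s$ is a basis of $V$, let

$$\mathcal H_d(V):=\Big\{\sum_{|\beta|\leqslant k}\bar\ell_1^{\beta_1}\cdots\bar\ell_s^{\beta_s}\,p_\beta\ :\ p_\beta\in\mathbb C[z],\ \deg p_\beta\leqslant d-k\Big\}.$$

The relaxation with pattern $\mathcal B$ consists of (1.2) together with

$$L(|p|^2)\geqslant0\qquad\text{for all }p\in\mathcal H_d(V),\ V\in\mathcal B.\tag{3.1}$$

Its feasible set is compact. We denote its value by $f_{\min}-\varepsilon_d(f,\mathcal B)$ and call $\varepsilon_d\geqslant0$ the *gap*. A polynomial that vanishes on $\mathbb S$ is divisible by $1-\|z\|^2$, so $L(F)$ depends only on the restriction of $F$ to $\mathbb S$.

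Let $\mathcal B_s$ consist of the blocks $\operatorname{span}\{z_i:i\in I\}$ with $|I|=s$. For $k=1$:

- $\mathcal B_0$ gives the plain relaxation (1.2);
- $\mathcal B_1$ gives Wang's first hierarchy;
- $\mathcal B_2$ gives Josz's hierarchy (1.3);
- $\mathcal B_n$ imposes joint hyponormality of all the shifts.

Using $M_{d-2}$ in (1.3), as in [10], gives a gap between $\varepsilon_d$ and $\varepsilon_{d-1}$ and changes none of the limits below. Lowering the order of the blocks, as [14] allows, preserves all our lower bounds.

We now define the quantity that governs the gap. For $w\in\mathbb S$, let $T_w:=\{v:w^*v=0\}$ be the complex tangent space. For a form $b$ on $T_w$ or on $\mathbb C^n$, put

$$\delta_w(b):=\min_{V\in\mathcal B}\ \min_{\ell\in V}\ \|(b-\ell)|_{T_w}\|^2 .$$

For forms on $\mathbb C^n$ we have $\|e|_{T_w}\|^2=\|e\|^2-|e(w)|^2$, and

$$\delta_w(b)=\min_{V\in\mathcal B}\operatorname{dist}(b,V+\mathbb Cw^*)^2.\tag{3.2}$$

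We call $w$ *regular* if $w^*$ lies in no block. For $\mathcal B_s$, this means that $w$ has more than $s$ nonzero coordinates.

Every complex-valued real-linear function is uniquely $a+\bar b$ with forms $a$ and $b$. The *cost* of a positive semidefinite real quadratic form $Q$ on $T_w$ is

$$\gamma_w(Q):=\inf\Big\{\sum_j\delta_w(b_j)\ :\ Q=\sum_j|a_j+\bar b_j|^2\ \text{ on }T_w\Big\},\tag{3.3}$$

where the sums are finite. For a quadratic form on $\mathbb C^n$, the cost is that of its restriction to $T_w$. Thus each square is charged for the distance from its antiholomorphic part to the nearest block.

The next proposition explains this definition. A *splitting* of a quadratic form $H$ on $\mathbb C^n$ is a decomposition $H=\sum_j|a_j+\bar b_j|^2$, together with forms $e_j$ such that each $b_j-e_j$ lies in some block.

**Proposition 3.1.** *Let $L$ be feasible at order $d$, let $h\in\mathbb C[z]$ have degree at most $m$, and suppose that $N:=d-m-k-1\geqslant1$. Let $P$ be a nonnegative polynomial of total degree two on $\mathbb C^n$ with positive definite quadratic part $H$. Then, for every splitting of $H$,*

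$$L(|h|^2P)\ \geqslant\ -\frac1N\sum_jL\Big(|h|^2\big(\|e_j\|^2-|e_j(z)|^2\big)\Big).$$

*Proof.* Completing the square gives $P=c+\sum_j|c_j+a_j+\bar b_j|^2$ with $c\geqslant0$ and $c_j\in\mathbb C$. Fix $j$, put $e:=e_j$, and write $c_j+a_j+\bar b_j=g+\bar e$. The antiholomorphic part of $g$ is the conjugate of an element of a block $V$.

For $|\alpha|=N$, let $q_\alpha:=\sqrt{N!/\alpha!}\,z^\alpha$, so that $\sum_\alpha q_\alpha(z)\overline{q_\alpha(\zeta)}=(\zeta^*z)^N$. Let $\partial_e:=\sum_i\bar e_i\,\partial/\partial z_i$, where the $e_i$ here are the coefficients of $e$. Differentiating and then setting $\zeta=z\in\mathbb S$ yields

$$\sum_\alpha|q_\alpha|^2=1,\qquad\sum_\alpha(\partial_eq_\alpha)\bar q_\alpha=N\bar e,\qquad\sum_\alpha|\partial_eq_\alpha|^2=N\|e\|^2+N(N-1)|e(z)|^2.$$

Hence, on $\mathbb S$,

$$\sum_\alpha\Big|gq_\alpha+\frac{\partial_eq_\alpha}N\Big|^2=|g+\bar e|^2+\frac{\|e\|^2-|e(z)|^2}{N}.$$

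Each $h\,(gq_\alpha+\partial_eq_\alpha/N)$ lies in $\mathcal H_d(V)$. Multiply by $|h|^2$, apply $L$, and sum over $j$. $\square$

## 4. Leading term of the gap

Let $Z$ be the set of minimizers of (1.1), and let $\tilde f(x):=f(x/\|x\|)$ for $x\neq0$. For $w\in\mathbb S$, denote by $P_w$ the Taylor polynomial of degree two of $\tilde f$ at $w$, and by $H_w$ its quadratic part. If $w\in Z$, then $H_w\succcurlyeq0$.

**Theorem 4.1.** *For every real-valued polynomial $f$, every pattern $\mathcal B$, and every fixed $k\geqslant1$,*

$$\sup_{\substack{w\in Z\\ w\text{ regular}}}\gamma_w(H_w)\ \leqslant\ \liminf_{d\to\infty}d\,\varepsilon_d(f,\mathcal B)\ \leqslant\ \limsup_{d\to\infty}d\,\varepsilon_d(f,\mathcal B)\ \leqslant\ \sup_{w\in Z}\gamma_w(H_w),$$

*where an empty supremum is zero. In particular, if all minimizers are regular, then $d\,\varepsilon_d$ converges to the right-hand side. This is always the case for $\mathcal B_0$.*

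Throughout the proof we assume that $f_{\min}=0$ and that $d$ is large. Constants $C$ do not depend on $d$.

*Proof of the upper bound.* We localize an optimal functional with a polynomial kernel, as in [3, 7], and apply Proposition 3.1 to each piece.

**Step 1: localization.** Let $L$ be optimal, so that $L(f)=-\varepsilon_d\leqslant0$. Fix $\eta\in(0,1)$, and put $m:=\lfloor\eta d\rfloor$ and $N:=d-m-k-1$. Define

$$K_w(z):=c_m\Big|\frac{1+w^*z}2\Big|^{2m},\qquad L_w(F):=L(K_wF).$$

Here $c_m$ is chosen so that $\int K_w(z)\,dw=1$ for $z\in\mathbb S$, where $dw$ is the uniform probability measure. With $r=\|z-w\|$ we have

$$(1-r^2/4)^2\leqslant\Big|\frac{1+w^*z}2\Big|^2\leqslant1-r^2/4 .$$

Therefore $c_m=O(m^{(2n-1)/2})$, and $\int K_w(z)\|z-w\|^{2j}dw$ is a positive constant on $\mathbb S$ of size $O(m^{-j})$. Applying $L$ gives

$$\int L_w(1)\,dw=1,\qquad\int L_w(\|z-w\|^{2j})\,dw\leqslant C_{n,j}\,m^{-j}.\tag{4.1}$$

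Each $L_w$ is nonnegative on squared moduli of holomorphic polynomials of degree at most $d-m$. In particular, $0\leqslant L_w(|(z-w)^\alpha|^2)\leqslant L_w(\|z-w\|^{2|\alpha|})$. For fixed $\alpha$ and $\beta$, the Cauchy–Schwarz inequality, first for $L_w$ and then for the integral, gives

$$\int\big|L_w\big(\overline{(z-w)}^{\,\alpha}(z-w)^\beta\big)\big|\,dw=O\big(m^{-(|\alpha|+|\beta|)/2}\big).\tag{4.2}$$

The integral $\int L_w(f\,\|z-w\|^{2j})\,dw$ is a positive multiple of $L(f)$, so it is nonpositive. Expanding $f(z)-f(w)$ at $w$ and using (4.2), we obtain

$$\int f(w)\,L_w(\|z-w\|^{2j})\,dw=O(m^{-j-1/2}),\qquad j=0,1.\tag{4.3}$$

Put $t=\|x\|^2-1$. The polynomial $f\big((1-t/2+3t^2/8)\,x\big)$ equals $f$ on $\mathbb S$, and its Taylor polynomial of degree two at $w\in\mathbb S$ is $P_w$. By (4.2),

$$-\varepsilon_d=\int L_w(f)\,dw=\int L_w(P_w)\,dw+O(m^{-3/2}).\tag{4.4}$$

**Step 2: points near $Z$.** Let $\Gamma:=\sup_{w\in Z}\gamma_w(H_w)$ and fix $\theta>0$. We claim that $Z$ has an open neighborhood $U$ in $\mathbb S$ such that, for all $w\in U$:

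- (a) $H_w+\theta\|\cdot\|^2\succcurlyeq\frac\theta2\|\cdot\|^2$;
- (b) $P_w(x)+\theta\|x-w\|^2\geqslant0$ for all $x\in\mathbb C^n$;
- (c) $H_w+\theta\|\cdot\|^2$ has a splitting with $\sum\|e_j\|^2\leqslant C$ and $\sum(\|e_j\|^2-|e_j(w)|^2)\leqslant\Gamma+\theta$.

Property (a) holds by continuity. Since $\tilde f\geqslant0$, Taylor's theorem gives (b) for $\|x-w\|\leqslant r_0$, with $r_0>0$ independent of $w$. For $\|x-w\|\geqslant r_0$, (b) follows from (a) once $\|\nabla\tilde f(w)\|\leqslant\theta r_0/2$, which holds near $Z$. Finally, $\|\cdot\|^2$ has zero cost, so $\gamma_w(H_w+\theta\|\cdot\|^2)\leqslant\Gamma$ on $Z$. Lemma A.1(iv) and the compactness of $Z$ give (c).

Proposition 3.1 now shows that, for $w\in U$,

$$L_w(P_w)\geqslant-\theta L_w(\|z-w\|^2)-\frac{(\Gamma+\theta)L_w(1)+C\,E(w)}N.\tag{4.5}$$

Here $E(w)$ is the sum of the integrands of (4.2) over $1\leqslant|\alpha|+|\beta|\leqslant2$. It accounts for replacing $|e_j(z)|^2$ by $|e_j(w)|^2$, and its integral is $O(m^{-1/2})$.

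**Step 3: the other points.** Outside $U$, the function $f$ is bounded below by a positive constant. So, for $C$ large, $P_w+C\|x-w\|^2$ is nonnegative and has positive definite quadratic part. Take any splitting of this part with $e_j=b_j$. Then $\sum\|e_j\|^2$ is bounded by (A.1), and Proposition 3.1 gives

$$L_w(P_w)\geqslant-C\,L_w(\|z-w\|^2)-C\,L_w(1)/N.$$

By (4.3), the integral of the right-hand side over $\mathbb S\setminus U$ is $O(d^{-3/2})$. Combining this with (4.1), (4.4) and (4.5), we get

$$\limsup_{d\to\infty} d\,\varepsilon_d\leqslant\frac{\Gamma+\theta}{1-\eta}+\frac{C_{n,1}\,\theta}\eta.$$

Let $\theta\to0$, and then $\eta\to0$. $\square$

*Proof of the lower bound.* We magnify a certificate near a minimizer and test it against a Gaussian whose covariance may be indefinite.

Let $w$ be a regular minimizer. After a unitary change of variables, applied also to the pattern, we may assume that $w=(1,0,\dots,0)$ and $T_w=\mathbb C^{n-1}$. Put $Q:=H_w|_{T_w}$. Pass to a subsequence along which $d\,\varepsilon_d$ tends to its lower limit $\lambda$, which is finite by the upper bound. We must show that $\lambda\geqslant\gamma_w(Q)$.

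**Step 1: a certificate.** Let $\Sigma_d$ be the cone of functions on $\mathbb S$ that are finite sums of terms $|p|^2$, where $p$ is holomorphic of degree at most $d$ or belongs to some $\mathcal H_d(V)$. On $\mathbb S$ we have

$$\sum_{|\alpha|\leqslant d}\frac{|\alpha|!}{\alpha!}|z^\alpha|^2=d+1,$$

and the left-hand side has a positive definite Gram matrix. So $1$ is an interior point of $\Sigma_d$ among the real functions in the domain of $L$. It follows that

$$g_d:=d\,(f+\varepsilon_d+d^{-2})\in\Sigma_d.$$

Otherwise a separating functional, normalized by $L(1)=1$, would be feasible and satisfy $L(f)<-\varepsilon_d$.

**Step 2: averaging over the phase.** Let $\mu:=\lfloor d^{3/4}\rfloor$. Let $\kappa(t)$ be the multiple of $\sum_{j=0}^\mu\min(j,\mu-j)\,t^j$ whose coefficient vector has norm one. The coefficients of $(1-t)\kappa(t)$ are $O(\mu^{-3/2})$. For $0\leqslant r\leqslant1$, Parseval's identity and the bound $|1-e^{i\phi}|\leqslant2|1-re^{i\phi}|$ give

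$$r^{2\mu}\leqslant\int|\kappa(re^{i\phi})|^2\frac{d\phi}{2\pi}\leqslant1,\qquad\int|\kappa(re^{i\phi})|^2\,|1-e^{i\phi}|^2\frac{d\phi}{2\pi}\leqslant\frac C{\mu^2}.\tag{4.6}$$

Define

$$\hat g_d(z):=\int|\kappa(e^{i\phi}z_1)|^2\,g_d(e^{i\phi}z)\frac{d\phi}{2\pi}.$$

For $u\in\mathbb C^{n-1}$, put

$$\zeta:=(1,u/\sqrt d),\qquad\nu:=1+\|u\|^2/d,\qquad z(u):=\zeta/\sqrt\nu .$$

Then $\|z(u)-w\|\leqslant\|u\|/\sqrt d$. Since $f$ and its spherical gradient vanish at $w$, we have on $\mathbb S$

$$f(z)\leqslant C\|z-w\|^2,\qquad|f(e^{i\phi}z)-f(z)|\leqslant C\,|1-e^{i\phi}|\,\big(\|z-w\|+|1-e^{i\phi}|\big).$$

By (4.6), replacing $g_d(e^{i\phi}z)$ by $g_d(z)$ changes $\hat g_d(z(u))$ by at most $C(\sqrt d\,\|u\|/\mu+d/\mu^2)$. Moreover, $d\,f(z(u))\to Q(u)$ and $\nu^{-\mu}\to1$. Hence

$$0\leqslant\hat g_d(z(u))\leqslant C(1+\|u\|^2),\qquad\hat g_d(z(u))\longrightarrow Q(u)+\lambda.\tag{4.7}$$

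**Step 3: the averaged squares.** By Step 1 and Parseval's identity in $\phi$, the function $\hat g_d$ is a finite sum of terms $|p|^2$ with $p=\sum_{|\beta|\leqslant k}\bar\ell^\beta p_\beta$. In each term, $\ell$ is a basis of a block, and $p_\beta$ is homogeneous of degree $a+|\beta|$ for a common integer $a\leqslant D:=d+\mu$. Multiplying by the monomials $q_\alpha$ of degree $D-a$, whose squared moduli sum to one on $\mathbb S$, we may assume that $a=D$. Then

$$F:=\nu^{D/2+k}\,p(z(u))=\sum_{|\beta|\leqslant k}\nu^{k-|\beta|}\;\overline{\ell(\zeta)}^{\,\beta}\,p_\beta(\zeta)\tag{4.8}$$

is a polynomial in $(u,\bar u)$ of degree at most $k$ in $\bar u$. Summing over all terms defines the polynomial

$$G_d:=\sum|F|^2=\nu^{D+2k}\,\hat g_d(z(u)).$$

Since $(D+2k)/d\to1$, (4.7) shows that for every $\sigma>1$ and all large $d$,

$$G_d\leqslant C_\sigma e^{\sigma\|u\|^2},\qquad G_d\longrightarrow(Q(u)+\lambda)\,e^{\|u\|^2}.\tag{4.9}$$

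**Step 4: complexification.** Write $u=x'+ix''$ and $\xi=x'-ix''$, and let $x=(x',x'')$ range over $\mathbb C^{2n-2}$. Then $\xi$ replaces $\bar u$ as an independent variable, and $\|u\|^2+\|\xi\|^2=2\|x\|^2$. The polynomial $|F|^2$ extends to $F(u,\xi)\,\overline{F(\bar\xi,\bar u)}$.

On real $x$, each $F$ satisfies $\Delta^{k+1}F=0$. The interior estimates for this elliptic equation bound the derivatives of order at most $k$ at a point by the supremum on the unit ball around it. Applied to linear combinations with unit coefficient vector, they hold for the whole vector of $F$'s, with a constant independent of its length. We also have

$$F(u,\xi)=\sum_{|\beta|\leqslant k}\frac{\bar\partial^\beta F(u,\bar u)}{\beta!}(\xi-\bar u)^\beta .$$

So (4.9) gives, for every $\sigma>1$ and large $d$,

$$\sum\|F(u,\cdot)\|^2\leqslant C_\sigma e^{\sigma\|u\|^2},\tag{4.10}$$

where $\|F(u,\cdot)\|$ is the Euclidean norm of the coefficients in $\xi$. Polynomial factors are absorbed because $\sigma>1$ is arbitrary. By Cauchy–Schwarz,

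$$|G_d(x)|\leqslant C_\sigma e^{\sigma\|x\|^2},\qquad x\in\mathbb C^{2n-2}.\tag{4.11}$$

Montel's theorem and the convergence at real points in (4.9) now imply that $G_d(x)\to(Q(x)+\lambda)e^{x^Tx}$ for all complex $x$.

**Step 5: use of regularity.** Let $F$ come from the block $V$. Let $\ell_i'$ be the restriction of $\ell_i$ to $T_w$, and let $\bar\ell_i'$ be the form with conjugate coefficients. Fix $u$. By (4.8), $F(u,\cdot)$ is a homogeneous polynomial of degree $k$ in $\nu$ and the $\overline{\ell_i(\zeta)}$. Equivalently, it is homogeneous of degree $k$ in the following affine functions of $\xi$:

$$\nu=1+\frac{u^T\xi}d,\qquad\sqrt d\,\Big(\overline{\ell_i(\zeta)}-\overline{\ell_i(w)}\,\nu\Big)=\bar\ell_i'(\xi)-\overline{\ell_i(w)}\,\frac{u^T\xi}{\sqrt d}.$$

These tend to $1$ and $\bar\ell_i'(\xi)$. The $\ell_i'$ are linearly independent because $w^*\notin V$. Hence the monomials of degree $k$ in the displayed functions converge to a basis of the space $E_V$ of polynomials of degree at most $k$ in the $\bar\ell_i'(\xi)$.

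Fix a linear projection $\Pi_V$ from the polynomials of degree at most $k$ in $\xi$ onto $E_V$. The convergence of bases gives

$$\|F(u,\cdot)-\Pi_VF(u,\cdot)\|\leqslant o(1)\,\|F(u,\cdot)\|,$$

where $o(1)$ depends on $u$ but not on $F$. Put $G_d^0:=\sum|\Pi_VF|^2$. By (4.10), $G_d^0$ also satisfies (4.11), and $G_d^0-G_d\to0$ pointwise.

**Step 6: the Gaussian test.** Let $\Lambda$ satisfy (A.2), let $\tau>0$, and take the random vector $X$ of Lemma B.1. Each $\Pi_VF$ is a polynomial in $u$ and in conjugates of elements of $V|_{T_w}$. So $\mathbb E\,G_d^0(X)\geqslant0$. By (4.11) and dominated convergence,

$$0\leqslant\mathbb E\big[(Q(X)+\lambda)e^{X^TX}\big]=c\,\Big(\Lambda(Q)+\frac\tau2\operatorname{tr}Q+\lambda\Big)$$

with $c>0$. Letting $\tau\to0$ gives $\lambda\geqslant-\Lambda(Q)$. By Lemma A.1(iii), $\lambda\geqslant\gamma_w(Q)$. $\square$

## 5. Limits of small blocks

By Theorem 4.1, the limit $\lambda_0(f):=\lim d\,\varepsilon_d(f,\mathcal B_0)$ exists for every $f$. We measure the gain from hyponormality against it. Unless stated otherwise, $k\geqslant1$ is arbitrary and fixed.

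**Theorem 5.1.** *Let $0\leqslant s\leqslant n-1$. Every real-valued polynomial $f$ satisfies*

$$\limsup_{d\to\infty}d\,\varepsilon_d(f,\mathcal B_s)\leqslant\frac{n-1-s}{n-1}\,\lambda_0(f).$$

*The factor is attained by a convex quadratic with $\lambda_0(f)>0$.*

*Proof.* By Theorem 4.1 and (3.3), it suffices to show that $\delta_w(b)\leqslant(n-1-s)/(n-1)$ for every $w\in\mathbb S$ and every unit form $b$ orthogonal to $w^*$.

Let $\omega=\bar w$ be the coefficient vector of $w^*$. For $|I|=s$, let $J$ be the complement of $I$, and let $\delta_I$ be the squared distance from $b$ to $\operatorname{span}\{z_i:i\in I\}+\mathbb Cw^*$. This is the squared distance from $b_J$ to $\mathbb C\omega_J$. Lagrange's identity gives

$$\delta_w(b)\sum_{j\in J}|\omega_j|^2\ \leqslant\ \delta_I\sum_{j\in J}|\omega_j|^2=\sum_{\substack{i,j\in J\\ i<j}}|b_i\omega_j-b_j\omega_i|^2 .$$

Since $b$ and $\omega$ are orthonormal, the last sum would equal one if taken over all pairs $i<j$. Averaging over $I$ therefore yields

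$$\delta_w(b)\,\frac{n-s}n\leqslant\frac{(n-s)(n-s-1)}{n(n-1)},$$

as required. Example 6.1 attains the factor. $\square$

The next result covers blocks spanned by arbitrary linear combinations of the variables, provided that they are chosen independently of the objective.

**Theorem 5.2.** *Let $1\leqslant s\leqslant n-2$, and let $\mathcal B$ consist of $M$ blocks of dimension at most $s$.*

1. *There is a convex quadratic $f$ with $\lambda_0(f)=1$ and*
$$\liminf_{d\to\infty}d\,\varepsilon_d(f,\mathcal B)\geqslant\left[M\binom{n-2}{s-1}\right]^{-1/(n-1-s)}.$$
2. *For each $r\geqslant2$, the space of real-valued polynomials of total degree at most $r$ contains a nonempty open set on which $\liminf d\,\varepsilon_d(f,\mathcal B)>0$. For these objectives, no order is exact, and no optimal $y$ has a representing measure on $\mathbb S$.*

*Proof.* Finitely many proper subspaces cannot cover a vector space, so there is a regular point $w$. Let $\delta$ be the maximum of $\delta_w$ over the unit forms on $T_w$.

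Draw a unit form on $T_w$ uniformly at random. In any orthonormal basis, the squared moduli of its $n-1$ coordinates are distributed as the spacings of $n-2$ independent uniform points in $[0,1]$. Its squared distance to a given subspace of dimension $s$ is therefore distributed as the $(n-1-s)$-th smallest of these points. This is at most $\delta$ with probability at most $\binom{n-2}{s-1}\delta^{n-1-s}$. The same bound holds for smaller subspaces. Every unit form is within squared distance $\delta$ of the restriction of some block, so

$$1\leqslant M\binom{n-2}{s-1}\delta^{n-1-s}.$$

Take a unit form $b$ with $b(w)=0$ and $\delta_w(b)=\delta$, and let $f:=|b+\bar b|^2$. At every minimizer $w'$ we have $H_{w'}=f$. By Lemma A.1(i), its cost for $\mathcal B_0$ is $1-|b(w')|^2$, which is largest at $w$. Theorem 4.1 gives $\lambda_0(f)=1$ and $\liminf d\,\varepsilon_d(f,\mathcal B)\geqslant\delta$. This proves Part 1.

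For $t>0$, the quadratic $f_t:=f+t\|z-w\|^2$ has the unique minimizer $w$. By Lemma A.1(ii), its cost at $w$ is positive when $t$ is small. Fix such a $t$. The minimizers of a polynomial close to $f_t$ are close to $w$, hence regular, and the quadratic parts at these minimizers are close to that of $f_t$ at $w$. Their costs are positive by Lemma A.1(ii), and Theorem 4.1 gives $\liminf d\,\varepsilon_d>0$.

Since $\varepsilon_d$ is nonincreasing, it is positive at every order. A representing measure on $\mathbb S$ would give $L(f)\geqslant f_{\min}$, so no optimal $y$ has one. $\square$

For $s=2$, Part 1 shows that halving the coefficient for all objectives requires $M\geqslant2^{n-3}/(n-2)$. Part 2 shows that, for $n\geqslant4$, there is an open set of problems on which Josz's hierarchy never supplies a measure for the algorithm of [9] to extract. The restriction $s\leqslant n-2$ is needed, as the following observation shows.

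**Proposition 5.3.** *For $k=1$, we have $\varepsilon_{d+1}(f,\mathcal B_{n-1})\leqslant\varepsilon_d(f,\mathcal B_n)$.*

*Proof.* Let $p=p_0+\sum_i\bar z_ip_i$ with $\deg p_i\leqslant d-1$. On $\mathbb S$ we have $|p|^2=\sum_j|z_jp|^2$ and

$$z_jp=z_jp_0+p_j+\sum_{i\neq j}\bar z_i\,(z_jp_i-z_ip_j).$$

The right-hand side lies in $\mathcal H_{d+1}(\operatorname{span}\{z_i:i\ne j\})$. So every functional feasible for $\mathcal B_{n-1}$ at order $d+1$ restricts to one feasible for $\mathcal B_n$ at order $d$. $\square$

Wang's theorem [14] gives $\varepsilon_d(f,\mathcal B_n)=0$ for large $d$ when the minimizers are finite in number and nondegenerate on the sphere. By Proposition 5.3, the same then holds for $\mathcal B_2$ if $n\leqslant3$, and for $\mathcal B_1$ if $n=2$.

## 6. Examples

Table 6.1 gives the gaps for the two examples below, for $n\geqslant3$. All entries are proved.

| Hyponormality imposed on | Pattern | $\lim d\,\varepsilon_d$ |
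|---|---|---|
| nothing | $\mathcal B_0$ | $(n-1)/4$ |
| each variable [14] | $\mathcal B_1$ | $(n-2)/4$ |
| each pair of variables [9] | $\mathcal B_2$ | $(n-3)/4$ |
| each set of $s\leqslant n-1$ variables | $\mathcal B_s$ | $(n-1-s)/4$ |

*Table 6.1. Leading coefficient of the gap in Examples 6.1 and 6.2.*

**Example 6.1 (A convex quadratic).** Minimize

$$f(z)=\big(\operatorname{Re}(z_2+\dots+z_n)\big)^2$$

over $\mathbb S$. This is a problem on the unit ball of $\mathbb C^{n-1}$ with $z_1$ as slack variable. Since $f$ is the square of a real linear function, the real hierarchy is exact at order one.

We have $f=|b+\bar b|^2$ with $b=(z_2+\dots+z_n)/2$. At each minimizer $w$, Lemma A.1(i) gives $\gamma_w(H_w)=\delta_w(b)$. Since $\|b\|^2=(n-1)/4$, the proof of Theorem 5.1 shows that $\delta_w(b)\leqslant(n-1-s)/4$.

For the reverse inequality, let $w_t$ be the normalization of $(1,it,it^2,\dots,it^{n-1})$, where $t>0$. This point is a regular minimizer. For $|I|=s$, as $t\to0$,

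$$\operatorname{span}\{z_j:j\in I\}+\mathbb Cw_t^*\ \longrightarrow\ \operatorname{span}\{z_j:j\in I'\},$$

where $I'$ is $I$ together with the smallest index outside $I$. The set $I'$ has $s+1$ elements and contains $1$, so it misses exactly $n-1-s$ of the indices $2,\dots,n$. By (3.2), $\delta_{w_t}(b)\to(n-1-s)/4$. The two bounds of Theorem 4.1 thus agree, and

$$\varepsilon_d(f,\mathcal B_s)=\frac{n-1-s}{4d}+o\Big(\frac1d\Big).$$

**Example 6.2 (A phase-invariant quartic).** Minimize

$$f(z)=\big(\operatorname{Re}\,\bar z_1(z_2+\dots+z_n)\big)^2$$

over $\mathbb S$. Like the objectives of optimal power flow [10], this one is invariant under $z\mapsto e^{i\phi}z$. At a minimizer $w$ we have $H_w=|b_w+\bar b_w|^2$, where

$$2b_w(z)=\bar w_1(z_2+\dots+z_n)+(\bar w_2+\dots+\bar w_n)\,z_1.$$

By Cauchy–Schwarz, $\|b_w\|^2\leqslant(n-1)/4$. The points $w_t$ are again minimizers, and $b_{w_t}\to b$. Both estimates of Example 6.1 apply and give the same limit.

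## 7. Conclusion

Pairwise and joint hyponormality are equivalent for matrices, but as constraints in a relaxation they differ from four variables on. On the sphere, the pairwise constraints are guaranteed to remove the fraction $2/(n-1)$ of the leading term of the gap for $n\geqslant 3$, and this guarantee cannot be improved. The joint constraint removes that term entirely.

Two cases remain open. At a minimizer that is not regular we prove only the upper bound, and the true contribution of such a point may be smaller than its cost. We also do not treat constraints in addition to the sphere.

## Appendix A. First Lemma

Traces are taken in real orthonormal coordinates. Since $\operatorname{Re}(ab)$ is harmonic,

$$\operatorname{tr}|a+\bar b|^2=2\big(\|a\|^2+\|b\|^2\big).\tag{A.1}$$

**Lemma A.1.** *The infimum in (3.3) is attained, and the following hold.*

- (i) *$\gamma_w(|b+\bar b|^2)=\delta_w(b)$.*
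- (ii) *The map $(w,H)\mapsto\gamma_w(H)$ is lower semicontinuous on the pairs with $w$ regular and $H\succcurlyeq0$.*
- (iii) *If $w$ is regular, then $\gamma_w(Q)$ is the supremum of $-\Lambda(Q)$ over the linear functionals $\Lambda$ on real quadratic forms on $T_w$ such that*
$$\Lambda(|a+\bar b|^2)\geqslant-\delta_w(b)\quad\text{for all forms }a,b.\tag{A.2}$$
- (iv) *Let $H_0$ be positive definite on $\mathbb C^n$, let $w_0\in\mathbb S$, and let $\theta>0$. There is a constant $C$ such that, for all $(w,H)$ near $(w_0,H_0)$, the form $H$ has a splitting with*
$$\sum_j\|e_j\|^2\leqslant C,\qquad\sum_j\big(\|e_j\|^2-|e_j(w)|^2\big)\leqslant\gamma_{w_0}(H_0)+\theta.$$

*Proof.* Decompositions exist by the spectral theorem. The pairs $(|a+\bar b|^2,\delta_w(b))$ form a cone in a space whose dimension depends only on $n$. By Carathéodory's theorem, the number of terms in (3.3) may be bounded by this dimension. The coefficients are bounded by (A.1), so the infimum is attained.

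(i) We may assume that $b|_{T_w}\neq0$. In any decomposition of $|b+\bar b|^2$, each $a_j+\bar b_j$ vanishes on the kernel of $b+\bar b$. It therefore equals $t_j(b+\bar b)$, with $\sum|t_j|^2=1$. Thus $b_j=\bar t_jb$ and $\sum\delta_w(b_j)=\delta_w(b)$.

(ii) Along a convergent sequence of pairs, take optimal decompositions with a bounded number of terms, and extend their forms to $\mathbb C^n$ by zero on the normal direction. A subsequence converges to a decomposition for the limit pair. The spaces $V+\mathbb Cw^*$ vary continuously at regular points, so the costs converge by (3.2).

(iii) Extend $\gamma_w$ by $+\infty$ outside the positive semidefinite cone. It is sublinear and lower semicontinuous, hence the supremum of the linear functionals below it. The inequality $-\Lambda\leqslant\gamma_w$ is equivalent to (A.2).

(iv) Let $\pi$ be the real-linear projection onto $T_{w_0}$ that is orthogonal for $H_0$. Then $H_0(x)=H_0(\pi x)+H_0(x-\pi x)$. Decompose the first term by composing an optimal decomposition on $T_{w_0}$ with $\pi$, which leaves the restrictions to $T_{w_0}$ unchanged. The second term is a sum of squares of real-linear functions vanishing on $T_{w_0}$. This gives a splitting of $H_0$ with

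$$\sum_j\big(\|e_j\|^2-|e_j(w_0)|^2\big)=\gamma_{w_0}(H_0).$$

Choose $t\in(0,1)$ with $t\operatorname{tr}H_0\leqslant\theta/2$. For $H$ near $H_0$, the form $H-(1-t)H_0$ is positive semidefinite, with trace at most $2t\operatorname{tr}H_0$. Split it with $e_j=b_j$, which contributes at most $\theta/2$ to both sums by (A.1). Add the splitting of $H_0$ with all its forms multiplied by $\sqrt{1-t}$. The claim follows by continuity in $w$. $\square$

## Appendix B. Second Lemma

We use the coordinates $x$ of Step 4 in the proof of the lower bound. For a polynomial $F(x)$, let $\bar F$ be the polynomial with conjugate coefficients, so that $F\bar F$ extends $|F|^2$ to complex $x$. The idea of representing a squeezed state by a distribution on complexified phase space comes from quantum optics [6].

**Lemma B.1.** *Let $\Lambda$ satisfy (A.2) and let $\tau>0$. There are a random vector $X\in\mathbb C^{2n-2}$ and a constant $c>0$ such that:*

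1. *$\mathbb E\,e^{\sigma\|X\|^2}<\infty$ for some $\sigma>1$;*
2. *$\mathbb E[(Q(X)+\lambda)e^{X^TX}]=c\,(\Lambda(Q)+\frac\tau2\operatorname{tr}Q+\lambda)$ for all real quadratic forms $Q$ and all $\lambda\in\mathbb R$;*
3. *$\mathbb E[F(X)\bar F(X)]\geqslant0$ whenever $V\in\mathcal B$ and $F$ is a polynomial in $u$ and in conjugates of elements of $V|_{T_w}$.*

*Proof.* Write $\Lambda(x^TAx)=\frac12\operatorname{tr}(AR_0)$ with $R_0$ real symmetric, and put $R:=R_0+\tau I$. Identify $v\in\mathbb C^{2n-2}$ with the function $v^Tx=a+\bar b$, so that $\|v\|^2=2(\|a\|^2+\|b\|^2)$. Let $W_V$ be the complex subspace defined by $b\in V|_{T_w}$. Condition (A.2) gives

$$v^*R_0v\geqslant-2\delta_w(b)\geqslant-\operatorname{dist}(v,W_V)^2.\tag{B.1}$$

For real $v$ we have $a=b$, and so $v^TR_0v\geqslant-2\|b\|^2=-\|v\|^2/2$. Thus $R\succ-I/2$, and the real symmetric matrix

$$B:=I-(I+R)^{-1}$$

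has its spectrum in $(-1,1)$.

We claim that $B$ is positive semidefinite on each $W_V$. By (B.1), $I+R$ dominates the orthogonal projection $\Pi$ onto $W_V$. For nonzero $v\in W_V$, put $v':=(I+R)^{-1}v$ and $t:=v^*v'>0$. Then

$$t=v'^*(I+R)v'\geqslant\|\Pi v'\|^2\geqslant t^2/\|v\|^2 .$$

Hence $v^*Bv=\|v\|^2-t\geqslant0$.

Let $Y$ be a standard Gaussian vector in $\mathbb R^{2n-2}$, and set $X:=(B/2)^{1/2}Y$. The square root is taken in a real orthonormal eigenbasis, with imaginary values for the negative eigenvalues. Property 1 holds whenever $\sigma\|B\|<1$.

Since $X^TX=Y^TBY/2$, the weight $e^{X^TX}$ has total mass $c:=\det(I-B)^{-1/2}$ and changes the covariance of $Y$ to $(I-B)^{-1}$. Therefore

$$\mathbb E\big[XX^Te^{X^TX}\big]=\frac c2\,B(I-B)^{-1}=\frac c2R,$$

which gives Property 2.

Finally, put $\varphi(v):=\exp(v^TBv/4)$. For $v,v'\in W_V$,

$$\mathbb E\big[e^{v^TX}e^{\bar v'^TX}\big]=\varphi(v)\,\overline{\varphi(v')}\,\exp\big(v'^*Bv/2\big).$$

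By the claim and the Schur product theorem, this is a positive semidefinite kernel on $W_V$. Any $F$ as in Property 3 equals $\mathcal D\,e^{v^Tx}|_{v=0}$ for a holomorphic differential operator $\mathcal D$ on $W_V$ with constant coefficients. Applying $\mathcal D$ in $v$ and its conjugate in $v'$ at the origin gives $\mathbb E[F(X)\bar F(X)]\geqslant0$. $\square$
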